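# An All-or-Nothing Sample Threshold for Learning Random Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many labeled words are needed to predict a uniformly random deterministic finite automaton with $n$ states and $k$ letters. Let $\nu$ be the positive root of $\nu=1-e^{-k\nu}$, and put $H_n=(k-1)\nu n\log_2 n$. For every fixed $\gamma>0$, a learner with $(1-\gamma)H_n$ labels has error $1/2-o(1)$, even if it chooses its words adaptively. With $(1+\gamma)H_n$ random examples, every smallest consistent automaton has error $o(1)$. This holds for uniform words of any length at least $(1+\eta)\log_k n$, where $\eta>0$ is fixed. Independent label noise divides the threshold by the capacity of the noise channel.

The proof shows that two automata of nearly the same size, one of them random and the other weakly correlated with it, nearly determine each other. It also gives the limiting training error of automata on random labels.

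## 1. Introduction

Suppose that a learner with unlimited time is shown random words and the verdicts of a random automaton on them. How many examples does it need before it can predict the next verdict? Lang [17] studied this setting experimentally and found that approximate learning is possible from sparse samples. Lang, Pearlmutter and Price [18] calibrated the Abbadingo competition against a counting bound. They equated the $2^N$ labelings of $N$ words with an estimate of the number of binary $q$-state automata, which gives $N\approx q\log_2 q$.

That count concerns exact identification. It leaves open whether far fewer examples allow good prediction, and whether this many random examples suffice. Occam's razor [5] guarantees error $\rho$ only after multiplying the count by $1/\log_2(1/(1-\rho))$. This factor is about 69 at one percent error and diverges as $\rho\to0$. We prove that the count is the threshold in both directions. Below it no learner beats a coin toss, and above it the error vanishes.

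**Model.** Fix an alphabet $\Sigma$ of size $k\ge2$. The target $A$ has start state $1$, transitions $f_a:[n]\to[n]$ for $a\in\Sigma$, and signs $\xi:[n]\to\{\pm1\}$. The $kn$ cells $f_a(x)$ of its table and the $n$ signs are independent and uniform. Write $f_w(x)$ for the state to which the word $w$ leads from $x$, and put $F_A(w)=\xi(f_w(1))$. Any other automaton $B$ defines $F_B$ in the same way.

Fix $\eta>0$. The input law $\mathcal D_n$ is chosen before the target. We assume that it is within total variation $o(1)$ of a law of the following form: draw a prefix from an arbitrary distribution, then append $\lceil(1+\eta)\log_k n\rceil$ independent uniform letters. This covers uniform words of any one length at least $(1+\eta)\log_k n$. It also covers the uniform law on all binary words of length at most $2\log_2 n+O(1)$, as in [18].

For $W\sim\mathcal D_n$, put $\langle F,G\rangle=\mathbb E\,F(W)G(W)$. The risk of a classifier $G$ is
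$$R(G)=\Pr_W[G(W)\ne F_A(W)]=\tfrac12(1-\langle F_A,G\rangle).$$
Each observed label is flipped independently with a fixed probability $p\in[0,1/2)$. With $h_2$ the binary entropy in bits, set
$$H_n=(k-1)\nu n\log_2 n,\qquad N_*=\frac{H_n}{1-h_2(p)},\qquad q_n=\lfloor\nu n+n^{2/3}\rfloor .$$
For two letters $\nu=0.7968\ldots$, and $3/4<\nu<1$ for every $k$. Limits are taken as $n\to\infty$, and $\log$ denotes the natural logarithm.

**Theorem 1 (Sample threshold).** *Fix $\gamma\in(0,1)$.*

*(a) If $N\le(1-\gamma)N_*$, the risk of every learner given $N$ examples tends to $1/2$ in probability, uniformly over learners. The same holds for $N$ adaptive membership queries with independently flipped answers.*

*(b) Suppose that $N\ge(1+\gamma)N_*$ independent examples are given. Among automata with at most $q_n$ states, consider those with the fewest training mistakes. Their largest risk tends to $0$ in probability. When $p=0$, the conclusion holds in particular for all smallest consistent automata.*

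Thus random examples are, to first order, as informative as chosen ones. The factor $1+\eta$ cannot be replaced by $1$: there are at most $n$ words of length $\lfloor\log_k n\rfloor$, and $o(n\log n)$ examples suffice to tabulate almost all of them.

Theorem 1 follows from two counting statements.

**Theorem 2 (Correlated hypotheses).** *Fix $\delta,\epsilon\in(0,1/2)$. There are sets $\mathcal G_n$ of targets, of probability $1-o(1)$, with the following properties for all large $n$.*

*(a) For every fixed $G:\Sigma^*\to[-1,1]$,*
$$\Pr_A[A\in\mathcal G_n,\ \langle F_A,G\rangle\ge\delta]\le2^{-(1-\epsilon)H_n}.$$

*(b) For every $A\in\mathcal G_n$, at most $2^{\epsilon H_n}$ functions $F_B$, with $B$ having at most $q_n$ states, satisfy $\langle F_A,F_B\rangle\ge\delta$.*

**Corollary 3 (Compression and random labels).**

*(a) For fixed $\gamma\in(0,1)$, the least risk of an automaton with at most $(1-\gamma)\nu n$ states tends to $1/2$ in probability.*

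*(b) Fix $\alpha>0$, and give $\lfloor\alpha H_n\rfloor$ independent words from $\mathcal D_n$ independent fair labels. The least fraction of mistakes made by an automaton with at most $q_n$ states tends in probability to the number $p_\alpha\in[0,1/2)$ defined by $h_2(p_\alpha)=\max\{0,1-1/\alpha\}$.*

**How weak agreement determines a table.** Run the target and an arbitrary competitor on the same word. Pair a state of one with a state of the other when their responses to short continuations are correlated. Each competitor state has few partners (Section 2). The conditional correlation of the final outputs is a bounded martingale, so it barely moves during some long stretch of letters. The set of pairs is therefore nearly closed under transitions (Section 3).

This set is a small automaton lying over both machines. Given either machine, it lets us describe the corresponding part of the other in $o(n\log n)$ bits (Section 4). We use this description in both directions. First, the target is incompressible, so the competitor must devote almost all its states to the paired part. Second, that part is nearly determined by the target, so there are few competitors (Section 5).

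## 2. Short continuations on a typical table

A change of $o(1)$ in total variation changes every correlation by $o(1)$. After halving $\delta$, it suffices to prove Theorem 2 when the input ends in exactly the uniform block described above. We assume this in Sections 2–5 and in the appendix. Put
$$\ell=\lceil\log\log n\rceil,\qquad T=\ell^2,\qquad K=\ell^{17}.$$
For $0\le t\le T$, let $x_t$ be the state of $A$ when $2T-t$ letters of $W$ remain to be read.

We need three properties of the target, all proved in Appendix A. The first says that any positive fraction of the states reaches almost $\nu n$ states in boundedly many steps.

**Lemma 4 (Growth).** *Fix $c,\epsilon\in(0,1/2)$. There is an integer $j$ such that the following hold with probability $1-o(1)$.*

1. *Every fiber $f_a^{-1}(x)$ has at most $\log n$ elements.*
2. *At most $q_n$ states are reachable from state $1$.*
3. *From every set of at least $cn$ states, words of length at most $j$ reach at least $(\nu-\epsilon)n$ states.*

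The second says that the run rarely visits a small set, including one chosen after seeing the table.

**Lemma 5 (Spread).** *Fix $\zeta>0$. There is a sequence $\beta_n\to0$ such that, with probability at least $1-\zeta-o(1)$, the table satisfies*
$$\Pr_W[x_t\in X]\le\sqrt{\frac{3|X|}{\zeta n}}+\beta_n\quad\text{for all }X\subseteq[n],\ t\le T,\tag{1}$$
$$\Pr_W[x_t\in Z\text{ for some }t\le T]\le\beta_n\quad\text{whenever }|Z|\le2n/\ell^6.\tag{2}$$

For the third, define the response $\phi_{x,r}:\Sigma^r\to\{\pm1\}$ by $\phi_{x,r}(v)=\xi(f_v(x))$. Inner products of functions on $\Sigma^r$ use the uniform law.

**Lemma 6 (Short lists).** *Fix $\theta\in(0,1)$. With probability $1-o(1)$ there is a set $Z_0$ of at most $n/\ell^6$ states with the following properties.*

1. *For $x\notin Z_0$, the map $v\mapsto f_v(x)$ is injective on $\Sigma^\ell$.*
2. *For every $r\in[T,2T]$ and every $\psi:\Sigma^r\to\{\pm1\}$, at most $\ell^8$ states $x\notin Z_0$ satisfy $\langle\phi_{x,r},\psi\rangle\ge\theta$.*

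## 3. Extracting a sparse relation from agreement

A *pair* $s=(x,z)$ consists of a state of $A$ and a state of a competitor $B$. Letters act on both coordinates, and $sa$ denotes the successor of $s$ under $a$. In the next lemma $B$ may depend on $A$ in any way.

**Lemma 7.** *Fix $\delta,\epsilon,\zeta\in(0,1/2)$. With probability at least $1-\zeta-o(1)$, the target has the following property. For every $B$ with at most $n$ states and $\langle F_A,F_B\rangle\ge\delta$, there are sets of pairs $S\supseteq S'\supseteq S''$ such that:*

- **(C1)** *Each state of either automaton belongs to at most $K$ pairs of $S$.*
- **(C2)** *Every letter maps $S''$ into $S'$.*
- **(C3)** *From each $s\in S'$, the $k^\ell$ words of length $\ell$ lead to distinct pairs, and at least three quarters of them keep the entire run in $S$.*
- **(C4)** *Let $X,X',X''$ be the projections of these sets to $A$, and $Q,Q',Q''$ their projections to $B$. Then*
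$$|X''|\ge(\nu-\epsilon)n,\qquad |X|-|X''|\le\epsilon n,\qquad |Q|-|Q''|\le\epsilon n.$$

*Proof.* Put $\theta=\delta/4$ and $c=\zeta\delta^2/27$. Take $j$ from Lemma 4, and let $L=j+2\lceil2/\epsilon\rceil$. These constants do not depend on $n$. Fix a target satisfying Lemmas 4–6. Probabilities in this proof are over $W$, and all $o(1)$ terms are uniform in $B$.

*The initial relation.* Let $\psi_{z,r}$ be the response of the state $z$ of $B$ on $\Sigma^r$. Call $x\notin Z_0$ and $z$ partners if $\langle\phi_{x,r},\psi_{z,r}\rangle\ge\theta$ for some $r\in[T,2T]$. By Lemma 6, each $z$ has at most $(T+1)\ell^8\le\ell^{11}$ partners. The set $Z_1$ of target states with more than $K$ partners therefore has size at most $n/\ell^6$. Let $S_0$ consist of all partner pairs $(x,z)$ with $x\notin Z_1$. This set satisfies (C1).

Define $S_0\supseteq S_1\supseteq\dots\supseteq S_L$ recursively. A pair belongs to $S_{i+1}$ if a uniform $\ell$-letter run from it, including its starting point, stays in $S_i$ with probability at least $1-1/(4k)$. Each first letter has probability $1/k$, so
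$$S_{i+1}\,a\subseteq S_i\qquad\text{for every }a\in\Sigma.\tag{3}$$

*A stretch of small variation.* Let $s_t=(x_t,z_t)$ be the pair occupied when $2T-t$ letters remain, and put
$$M_t=\langle\phi_{x_t,2T-t},\psi_{z_t,2T-t}\rangle,\qquad0\le t\le T.$$
This is the conditional expectation of $F_A(W)F_B(W)$ given the letters read so far. It is a martingale in $[-1,1]$ with mean at least $\delta$.

The interval $[0,T]$ contains $\lfloor\ell/L\rfloor$ consecutive blocks of length $L\ell$. The increments over these blocks are orthogonal, and their second moments sum to at most one. Some block $[t_0,t_0+L\ell]$ therefore has $\mathbb E(M_{t_0+L\ell}-M_{t_0})^2\le1/\lfloor\ell/L\rfloor$. Doob's maximal inequality gives
$$\Pr\Big[\max_{t_0\le t\le t_0+L\ell}|M_t-M_{t_0}|>\delta/4\Big]=o(1).\tag{4}$$
Since $M_{t_0}\le1$, the event $E=\{M_{t_0}\ge\delta/2\}$ has probability at least $\delta/2$.

*The innermost set is large.* Put
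$$e_i=\Pr\big[E,\ s_t\notin S_i\text{ for some }t\in[t_0,t_0+(L-i)\ell]\big].$$
If $M_t\ge\theta$ and $x_t\notin Z_0\cup Z_1$, then $s_t\in S_0$. Hence (2) and (4) give $e_0=o(1)$.

On the event defining $e_{i+1}$, stop at the first time $t\ge t_0$ with $s_t\notin S_{i+1}$. With conditional probability more than $1/(4k)$, the run is outside $S_i$ at some time in $[t,t+\ell]$. Thus $e_{i+1}\le4ke_i$, and $e_L=o(1)$. It follows that $\Pr[s_{t_0}\in S_L]\ge\delta/2-o(1)$.

Write $X_i,Q_i$ for the projections of $S_i$. By (1), $|X_L|\ge cn$ for large $n$. By (3), all words of length at most $j$ map $S_L$ into $S_{L-j}$. Lemma 4 now gives $|X_{L-j}|\ge(\nu-\epsilon)n$.

*Choosing three levels.* The numbers $|X_i|+|Q_i|$ are nonincreasing and at most $2n$. For some even $i$ with $i+2\le L-j$, they drop by at most $\epsilon n$ between $i$ and $i+2$. Take $(S,S',S'')=(S_i,S_{i+1},S_{i+2})$. This gives (C4), and (3) gives (C2). Property (C3) follows from the definition of $S_{i+1}$ and the first part of Lemma 6. ∎

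## 4. Describing one table from the other

A *partial table* is a transition table in which some cells are undefined. It has no start state or signs. Isomorphisms rename states and preserve letters.

**Lemma 8.** *There are at most $8^q(q+1)^{(k-1)q}$ isomorphism types of partial tables on $q$ states.*

*Proof.* Consider the arcs of the first letter, and delete one arc from each cycle. What remains is a rooted forest, of which there are at most $4^q$ types. Each deleted arc led from a root into its own tree, so marking the heads of these arcs determines them. There are at most $2^q$ markings. After the states are numbered, each of the other $(k-1)q$ cells has $q+1$ possible values. ∎

Let $\mathcal C_q$ be the class of functions computed by automata with at most $q$ states. Adding the start and signs gives the familiar estimate
$$\log_2|\mathcal C_q|\le(k-1)q\log_2q+O(q).\tag{5}$$
In particular, $\log_2|\mathcal C_{q_n}|\le(1+o(1))H_n$.

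A *fragment* is a partial table in which each state has either all or none of its cells defined. Call states of the first kind *complete*.

For sets as in Lemma 7, let $A[X]$ and $B[Q]$ be the partial tables induced on $X$ and $Q$. Let $A'$ be the fragment of $A$ with state set $X'$ and complete states $X''$. Define $B'$ in the same way from $Q'$ and $Q''$. Both are well defined by (C2).

**Lemma 9 (Transfer).** *To each isomorphism type $\mathcal T$ of partial table on at most $n$ states, one can assign a list $\mathcal L_n(\mathcal T)$ of at most $2^{O(n\sqrt{\log n})}$ fragments with the following property. Whenever the fibers of $A$ have size at most $\log n$ and (C1)–(C3) hold, we have, up to isomorphism,*
$$B'\in\mathcal L_n(A[X])\qquad\text{and}\qquad A'\in\mathcal L_n(B[Q]).$$

*Proof.* We give a decoder that receives a fixed representative of $\mathcal T$ and $O(n\sqrt{\log n})$ bits of advice. The list consists of its possible outputs. The procedure is the same in both directions. Call the coordinate of a pair that lies in $\mathcal T$ *known*, and the other coordinate *hidden*.

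*The transitions on $S$.* For each state $u$ of $\mathcal T$, record how many pairs of $S$ have known coordinate $u$. Name them $(u,1),(u,2),\dots$. By (C1), the indices are at most $K$.

For each named pair and letter, record whether the successor lies in $S$, and its index if it does. Its known coordinate can be read from $\mathcal T$. Also mark the members of $S'$ and $S''$. These $O(Kn\log K)$ bits determine the partial table on $S$. In this table, each pair has at most $K\log n$ predecessors under a given letter, by (C1) and the fiber bound.

*Equality of hidden coordinates.* Form an undirected graph on $S\times S$ by joining $(s,s')$ to $(sa,s'a)$ whenever both successors lie in $S$. The decoder knows this graph. Its maximum degree is at most $D=k+k(K\log n)^2$.

Let $P\subseteq S\times S$ consist of the vertices whose two entries have the same hidden coordinate. By (C1), $|P|\le K^2n$. Consider the components of the subgraph induced on $P$ that meet $S'\times S'$.

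Each such component has at least $k^\ell/2$ vertices. Indeed, take $(s,s')\in P\cap(S'\times S')$. By (C3), at least half of the words of length $\ell$ keep both runs in $S$. Along these runs the hidden coordinates remain equal, because transitions are deterministic. Different words give different endpoints, again by (C3).

There are therefore at most $2K^2n/k^\ell$ such components. Describe each by its size, one vertex, and a walk around a spanning tree. The size and vertex cost $O(\log n)$ bits, and each step costs $O(\log D)$ bits. Since $k^\ell\ge(\log n)^{\log2}$ and $\log2>1/2$, the total is
$$O\!\left(K^2n\,k^{-\ell}\log n+K^2n\log D\right)=O(n\sqrt{\log n}).$$

*The fragment.* The decoder now knows exactly which members of $S'$ share a hidden coordinate. The resulting classes are the states of the desired fragment, and those meeting $S''$ are its complete states. For $s\in S''$, the letter $a$ sends the class of $s$ to the class of $sa$, which lies in $S'$ by (C2). ∎

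## 5. Counting the correlated automata

We now prove Theorem 2. Define the *weight* of a fragment with $v'$ states, of which $v''$ are complete, to be $kv''-v'$. There are at most $n^{v'}$ injections of its states into $[n]$, and each prescribes $kv''$ distinct cells. Hence
$$\Pr[A\text{ contains a copy of a given fragment of weight }w]\le n^{-w}.\tag{6}$$

Fix $\zeta\in(0,1/2)$, and apply Lemma 7 with parameters $\delta_0=\delta^2/2$ and $\epsilon_0=\epsilon/14$. By (C4), every fragment $A'$ that it produces has weight at least
$$(k-1)|X''|-\epsilon_0n\ \ge\ (k-1)(\nu-2\epsilon_0)n.\tag{7}$$

**The target event.** Call $A$ *compressible* if, for some $q\le n$ and some partial table $\mathcal T$ on $q$ states, it contains a member of $\mathcal L_n(\mathcal T)$ of weight at least $(k-1)q+\epsilon_0n$. By Lemmas 8 and 9 and (6), this has probability at most
$$\sum_{q\le n}8^q(q+1)^{(k-1)q}\,2^{O(n\sqrt{\log n})}\,n^{-(k-1)q-\epsilon_0n}=o(1).$$
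Let $\mathcal G_n$ consist of the targets that satisfy Lemma 7, have fibers of size at most $\log n$, and are not compressible. Its probability is at least $1-\zeta-o(1)$.

**Few competitors for one target.** Fix $A\in\mathcal G_n$. Let $B$ have correlation at least $\delta$ with $A$, and pad it with unreachable states to size exactly $q_n$. Take the sets of Lemma 7.

The target contains $A'\in\mathcal L_n(B[Q])$ and is not compressible. By (7), $|Q|\ge(\nu-3\epsilon_0)n$. Then (C4) gives $|Q''|\ge(\nu-4\epsilon_0)n$.

Given $A$, we can specify $B$ up to isomorphism by the following data:

- the set $X$, using $n$ bits;
- the member $B'$ of $\mathcal L_n(A[X])$, using $O(n\sqrt{\log n})$ bits;
- the cells of the states outside $Q''$, using at most $k(4\epsilon_0n+n^{2/3})\lceil\log_2n\rceil$ bits;
- the start and signs, using $O(n)$ bits.

For large $n$ the total is at most $5k\epsilon_0n\log_2n\le14\epsilon_0H_n=\epsilon H_n$. This proves (b).

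**Few targets for one predictor.** First fix an automaton $B$ with at most $n$ states. If $A\in\mathcal G_n$ and $\langle F_A,F_B\rangle\ge\delta_0$, then $A$ contains a member of $\mathcal L_n(B[Q])$ satisfying the weight bound (7), for one of at most $2^n$ sets $Q$. By (6) and $\nu>3/4$,
$$\Pr[A\in\mathcal G_n,\ \langle F_A,F_B\rangle\ge\delta_0]\le2^{-(1-3\epsilon_0)H_n}\tag{8}$$
for large $n$, uniformly in $B$.

To pass to an arbitrary $G$, we use the averaging argument behind the Johnson bound [16]. Let $E=\{A\in\mathcal G_n:\langle F_A,G\rangle\ge\delta\}$, and suppose that $\Pr(E)>0$. Draw $A$ and $B$ independently from the target law conditioned on $E$. Cauchy–Schwarz gives
$$\mathbb E\langle F_A,F_B\rangle=\|\mathbb EF_A\|^2\ge\langle\mathbb EF_A,G\rangle^2\ge2\delta_0 .$$
Correlations are at most one, so $\langle F_A,F_B\rangle\ge\delta_0$ with probability at least $\delta_0$. Some fixed value of $B$ attains at least this probability. Applying (8) to it gives $\delta_0\Pr(E)\le2^{-(1-3\epsilon_0)H_n}$, which proves (a) for large $n$.

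For each fixed $\zeta$, we have obtained both conclusions for all large $n$ on a set of probability at least $1-2\zeta$. Letting $\zeta$ decrease to zero sufficiently slowly completes the proof. ∎

## 6. Learning at the threshold

**Below the threshold.** We use the standard strong-converse argument for a binary symmetric channel [23]. A learner may ignore labels, so assume that $N=\lfloor(1-\gamma)N_*\rfloor$. Condition on its random choices and, in the passive case, on the sampled words. These are independent of the target and the noise. The output is then a function $G_y$ of the answer string $y\in\{\pm1\}^N$.

Given $A$, the string $y$ determines all queries and the number $d$ of flipped answers. Its conditional probability is $p^d(1-p)^{N-d}$. With probability $1-o(1)$ we have $d\ge pN-N^{2/3}$. Every string satisfying this inequality has conditional probability at most $2^{-Nh_2(p)+o(N)}$, a bound that is trivial when $p=0$.

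Fix $\delta\in(0,1/2)$. Apply Theorem 2(a) with $\epsilon=\gamma/2$ to each $G_y$ and $-G_y$, and sum over $y$. This gives
$$\Pr[\,|\langle F_A,G_y\rangle|\ge\delta\,]\le o(1)+2\cdot2^{N(1-h_2(p))+o(N)}\,2^{-(1-\gamma/2)H_n}=o(1).$$
The bound does not depend on the learner, so Theorem 1(a) follows. ∎

**Above the threshold.** Fix a desired risk $\rho\in(0,1/2)$. Write $\mathrm{kl}$ for binary relative entropy in bits, so that $\mathrm{kl}(p\,\|\,1/2)=1-h_2(p)$. Choose $\delta>0$ small enough that
$$p+\delta<\min\Big\{\tfrac{1-\delta}2,\ p+(1-2p)\rho\Big\},\qquad(1+\gamma)\,\mathrm{kl}\Big(p+\delta\,\Big\|\,\tfrac{1-\delta}2\Big)>1-h_2(p).$$
Put $\kappa=\mathrm{kl}(p+\delta\,\|\,p+(1-2p)\rho)$, and choose $0<\epsilon<\min\{\kappa,1/2\}$.

Fix a target in the set $\mathcal G_n$ of Theorem 2 with $F_A\in\mathcal C_{q_n}$. By Lemma 4, such targets have probability $1-o(1)$. With sample probability $1-o(1)$, the target makes at most $(p+\delta)N$ training mistakes. Every minimizer then does so too.

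A fixed hypothesis of risk $R$ errs on each example independently with probability $p+(1-2p)R$. If its correlation is below $\delta$, this probability exceeds $(1-\delta)/2$. By Chernoff's bound and (5), the probability that any such member of $\mathcal C_{q_n}$ makes at most $(p+\delta)N$ mistakes is at most
$$2^{(1+o(1))H_n}\,2^{-N\,\mathrm{kl}(p+\delta\,\|\,(1-\delta)/2)}=o(1).$$

By Theorem 2(b), at most $2^{\epsilon H_n}$ hypotheses remain. For those of risk at least $\rho$, the corresponding probability is at most $2^{\epsilon H_n-\kappa N}=o(1)$, since $N\ge H_n$. Thus, with probability $1-o(1)$, every minimizer has risk below $\rho$.

When $p=0$, a smallest consistent automaton has at most $q_n$ states and no mistakes, so it is one of the minimizers. This proves Theorem 1(b). ∎

**Compression and random labels.** Corollary 3(a) follows from (5) and a union bound in Theorem 2(a), with $\epsilon=\gamma/2$.

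For (b), put $N=\lfloor\alpha H_n\rfloor$. If $0\le p<p_\alpha$, the probability that some member of $\mathcal C_{q_n}$ makes at most $pN$ mistakes on fair labels is at most $2^{(1+o(1))H_n-N(1-h_2(p))}=o(1)$.

Now take $p\in(p_\alpha,1/2)$, so that $\alpha(1-h_2(p))<1$. Label the words by a random target with noise rate $p$, obtaining $y_1,\dots,y_N$. Let $u_i$ be the conditional mean of $y_i$ given all words and the earlier labels. It does not depend on the later words. Its sign is therefore the prediction of a learner with $i-1$ examples, and $\mathbb E|u_i|$ is $1-2p$ times that learner's expected correlation with $F_A$. Theorem 1(a) gives $\max_i\mathbb E|u_i|=o(1)$.

As in Marton's sequential coupling [19], use fresh randomness to turn each $y_i$ into a conditionally fair sign, changing it with conditional probability $|u_i|/2$. The new signs are independent, fair and independent of the words. The expected number of changes is $o(N)$. With probability $1-o(1)$, the target lies in $\mathcal C_{q_n}$ and makes $(p+o(1))N$ mistakes on these signs. Letting $p$ decrease to $p_\alpha$ proves the claim. ∎

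## 7. Related work

**Learning random automata.** Trakhtenbrot and Barzdin [22] reconstruct typical automata from the labels of all short words. Their state-merging method propagates an identification of two states along common continuations. Lemma 9 uses the same propagation to shorten a description. The results in [17, 18] concern sparse samples and are experimental.

Freund et al. [9] and Angluin and Chen [1] obtain efficient algorithms from richer observations, namely intermediate labels and final states, respectively. Angluin et al. [2] prove statistical-query lower bounds when the input law depends on the target. Giapitzakis et al. [10] prove such bounds for semiautomata over large alphabets. Fish and Reyzin [8] asked about the computational cost of learning a random table from uniform words, and Cheng [7] gave a polynomial-time algorithm in the binary case. Its sample bound is a polynomial of very large degree. We know of no earlier result that determines the leading order of the sample complexity of prediction in this model.

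**Counting states and languages.** The constant $\nu$ goes back to Grusho [11]. Berend and Kontorovich [3] show that the smallest automaton exactly equivalent to a random one has $(\nu+o(1))n$ states. Corollary 3(a) shows that this many states are needed for any fixed advantage over guessing. Ishigami and Tani [15] show that $q$-state automata have VC dimension $(k-1+o(1))q\log_2q$, using specially chosen words. Corollary 3(b) reaches the same value on random words, with a vanishing fraction of mistakes allowed. Bassino and Nicaud [4] give finer enumeration results than (5).

**Discontinuous learning curves.** Györgyi [12] predicted a jump to perfect generalization for the binary perceptron. Haussler et al. [13] derive rigorous learning curves by counting hypotheses at each error level, and our upper bound uses two such levels. Jumps from no recovery to almost full recovery are known for sparse regression [21]. Niles-Weed and Zadik [20] give general conditions for them in noiseless discrete channels. For automata, the main difficulty is to control the correlations between hypotheses that reuse one table at every position. Theorem 2 supplies this control.

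## 8. Discussion and open problems

Theorem 1 determines the leading term of the threshold. The error terms in our proof decay very slowly and give no useful estimate at the sizes used in [18]. Is the second term linear in $n$, and how wide is the transition?

The result is also silent on running time, since the learner searches over all automata of a given size. Can a polynomial-time learner succeed with $O(n\log n)$ examples?

Finally, Corollary 3(b) allows $o(N)$ mistakes when $\alpha<1$. We do not know whether fair labels on random words can be fitted exactly throughout this range.

## Appendix A. Estimates for a random table

**Proof route.** Lemma 4 follows from counting the distinct values seen in a breadth-first search. Lemma 5 combines a mixing theorem with a collision estimate for two walks. Lemma 6 compares the short search trees of two states. None of these proofs uses Sections 3–6.

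We reveal each cell when it is first read. A newly revealed value is a *return* if that state has already appeared. If an exploration makes at most $b$ draws and sees at most $b$ states, then the probability of at least $i$ returns is at most $(b^2/n)^i$.

### A.1 Growth of reachable sets

*Proof of Lemma 4.* A given fiber has size at least $b$ with probability at most $1/b!$. A union bound over the $kn$ fibers proves the first assertion.

Feed a breadth-first search with an infinite sequence of independent uniform states. Let $D_i$ be the number of distinct values among the first $ki$ draws. For $i\le n$, we have $\mathbb ED_i=n(1-e^{-ki/n})+O(1)$. The bounded-differences inequality gives
$$\Pr[\,|D_i-\mathbb ED_i|\ge u\,]\le2e^{-2u^2/(kn)}.\tag{9}$$

If more than $q_n$ states are reachable from state $1$, then $D_{q_n}\ge q_n$. The function $1-e^{-kz}-z$ has negative derivative at $\nu$, so $\mathbb ED_{q_n}\le q_n-\Omega(n^{2/3})$. The second assertion follows from (9).

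For the third, put $\Gamma(X)=X\cup\bigcup_af_a(X)$. Choose $\omega>0$ such that $1-e^{-kz}-z\ge3\omega$ on $[1/100,\nu-\epsilon]$. Decreasing $c$ only strengthens the assertion, so assume that $\binom n{\lceil cn\rceil}\le e^{\omega^2n/k}$ for large $n$.

For $b\le n/100$, the probability that some $b$-element set has $|\Gamma(X)|\le5b/4$ is at most
$$\binom nb\binom n{\lfloor b/4\rfloor}\Big(\frac{5b}{4n}\Big)^{2b}\le\big(8(b/n)^{3/4}\big)^b\le2^{-b}.$$
Thus, with probability $1-o(1)$, every set of size between $cn$ and $n/100$ grows by a factor of at least $5/4$ in one step.

Next run the search from a fixed set of $\lceil cn\rceil$ states. By (9), except with probability $2ne^{-2\omega^2n/k}$, we have $D_i\ge i+\omega n$ for every $i\in[n/100,(\nu-\epsilon)n]$. A union bound makes this hold for all starting sets at once. If a ball $X$ of the search has size $i$ in this range, then its cells are exactly the first $ki$ draws. Hence $|\Gamma(X)|\ge|X|+\omega n$.

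We may therefore take $j=\lceil\log_{5/4}(1/c)\rceil+\lceil1/\omega\rceil$. ∎

### A.2 The distribution of the current state

Let $P(x,y)=|\{a:f_a(x)=y\}|/k$ be the transition matrix of the walk. We use the following result of Bordenave, Caputo and Salez [6, Theorem 1].

> Form an $n\times n$ stochastic matrix by independently and uniformly permuting the entries of $n$ prescribed probability vectors $(p_{ij})_j$, with mean entropy $\mathsf h$. Suppose that $\mathsf h=O(1)$ and $\max_i\sum_jp_{ij}\log^2p_{ij}=o(\log n)$. Suppose also that the limiting fraction of rows with an entry above $1-\varepsilon$ tends to zero with $\varepsilon$. Then the stationary law is unique with high probability. For fixed $b>1$, the largest total variation distance from it after $(b+o(1))(\log n)/\mathsf h$ steps tends to zero in probability.

This applies to $P$ after conditioning on the multiset of entries in each row. Every nonzero entry is at least $1/k$. With high probability, all but $o(n)$ rows have $k$ entries equal to $1/k$, so $\mathsf h=\log k-o(1)$. For $t_*=\lceil(1+\eta/2)\log_kn\rceil$, there is consequently a sequence $\beta'_n\to0$ such that, with probability $1-o(1)$,
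$$\max_{x,y}\|P^{t_*}(x,\cdot)-P^{t_*}(y,\cdot)\|_{\rm TV}\le\beta'_n.\tag{10}$$

Let $\lambda$ be the uniform law on states. We also need
$$\mathbb E\|\lambda P^t\|_2^2\le3/n\qquad\text{for }t\le t_*+T\text{ and large }n.\tag{11}$$
The following argument for (11) is the two-path exposure of Cheng [7, Appendix B.4].

The left side of (11) is the probability $c_t$ that two walks on the same random table, with independent uniform starts and independent letters, coincide at time $t$. Count equal starts as a return. We claim that, if there has been at most one return, one of the two current states has no revealed cell.

If the two traces are disjoint, one walk has had no return, and its endpoint is new. If they intersect, the revealed graph is connected and has only one return, so it is a tree as an undirected multigraph. Each walk is then a simple path. If both endpoints had been visited earlier, each would lie before the end of the other walk. This would give a directed cycle, proving the claim.

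At the next step, the walks read the same cell with probability $c_t/k$. If they read different cells and one is unrevealed, they meet with conditional probability $1/n$. Allowing for two or more returns gives
$$c_{t+1}\le c_t/k+1/n+O((t+1)^4/n^2).$$
Since $c_0=1/n$ and $k\ge2$, induction proves (11).

*Proof of Lemma 5.* Put $\lambda_t=\lambda P^{t_*+t}$. By (11) and Markov's inequality, with probability at least $1-\zeta-o(1)$ we have (10) together with
$$\|\lambda_0\|_2^2\le\frac3{\zeta n},\qquad\sum_{t=0}^T\|\lambda_t\|_2\le\frac{\ell^{5/2}}{\sqrt n}.$$

For large $n$, at least $t_*$ independent uniform letters immediately precede each $x_t$. Its law therefore has the form $\mu P^{t_*}$, and is within $\beta'_n$ of $\lambda_0$. Cauchy–Schwarz gives (1).

The whole path $(x_0,\dots,x_T)$ is likewise within $\beta'_n$ of a walk started from $\lambda_0$. If $|Z|\le2n/\ell^6$, that walk visits $Z$ with probability at most
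$$\sum_{t=0}^T\sqrt{|Z|}\,\|\lambda_t\|_2\le\sqrt{2/\ell}.$$
This proves (2) with $\beta_n=\beta'_n+\sqrt{2/\ell}$. ∎

### A.3 Correlations between responses

*Proof of Lemma 6.* Call distinct states $x,x'$ *close* if $\langle\phi_{x,r},\phi_{x',r}\rangle>\theta^2/2$ for some $r\in[T,2T]$. We first show that two given states are close with probability $O(1/n)$.

Choose a constant $d$ with $k^{-d}\le\theta^2/4$. Search breadth-first from both states to depth $2T$. This reveals $n^{o(1)}$ cells, so two or more returns have probability $n^{-2+o(1)}$. A return from a state of depth below $d$ has probability $O(1/n)$.

Outside these events, the revealed graph consists of two disjoint trees and at most one further arc, whose source has depth at least $d$. The first use of this arc must follow the tree path to its source. Thus all but a fraction $k^{-d}$ of the words in $\Sigma^r$ use only tree arcs from both roots. The endpoints of these words, from both roots, are all distinct.

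Conditional on the table, their contribution to $\langle\phi_{x,r},\phi_{x',r}\rangle$ is $k^{-r}$ times a sum of at most $k^r$ independent fair signs. By Hoeffding's inequality [14], it exceeds $\theta^2/4$ with probability at most $\exp(-\theta^4k^r/32)$. Since $k^T\ge(\log n)^2$ for large $n$, the sum of these probabilities over $r$ is $o(1/n)$. This proves the estimate.

Let $Z_0$ contain every state that is close to more than $\ell^7$ others. The expected number of these states is $O(n/\ell^7)$. Also include every state whose depth-$\ell$ search has a return. The expected number of those is $(\log n)^{O(1)}$. Markov's inequality gives $|Z_0|\le n/\ell^6$ with probability $1-o(1)$, and the first assertion holds by construction.

Finally, suppose that $b$ states outside $Z_0$ have correlation at least $\theta$ with the same $\psi$. Summing their responses gives
$$b^2\theta^2\le\Big\|\sum_x\phi_{x,r}\Big\|^2\le b(1+\ell^7)+b^2\theta^2/2.$$
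Hence $b\le2(1+\ell^7)/\theta^2\le\ell^8$ for large $n$. ∎
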